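# Newton-LESS at the Limit: Exact Rates with Minimal Sketch Size and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dereziński, Lacotte, Pilanci and Mahoney showed that the Newton Sketch with a leverage score sparsified (LESS) embedding converges locally at the Gaussian rate $d/m$, up to relative error $O(1/\sqrt d)$. Their sketch has $m\gtrsim d\log d$ rows and about $d$ non-zeros per row. We prove that $(1+\theta)d$ rows with $O(\log d)$ non-zeros each suffice, for any fixed $\theta>0$. With $s$ non-zeros per row, the relative error is $O(1/s+1/d)$. Both this error and the total number of non-zeros are optimal up to constants. For regularized objectives, the known guarantee was an upper bound $d_1/m$, where $d_1$ is the effective dimension. We obtain a two-sided estimate showing that a suitable step size gives the rate $d_2/m$. Here $d_2\le d_1$ is the second effective dimension, which can be polynomially smaller. The proofs rest on a second-order expansion of the variance of the sketched inverse, and on a smallest-eigenvalue bound that replaces the subspace embedding property.

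## 1 Introduction

Suppose we want to find
$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}f(x),\qquad f=f_0+g,$$
where $f_0$ and $g$ are convex and twice continuously differentiable. We are given a factorization $\nabla^2f_0(x)=A(x)^\top A(x)$ with a tall $n\times d$ matrix $A(x)$. The regularizer $g$, which may be zero, has a cheap Hessian. The Newton Sketch [PW17] compresses $A(x)$ by a fresh $m\times n$ random matrix $S_t$ at each step:
$$x_{t+1}=x_t-\mu_t\big(A(x_t)^\top S_t^\top S_tA(x_t)+\nabla^2g(x_t)\big)^{-1}\nabla f(x_t).\tag{1}$$

When $g=0$ and $S_t$ is Gaussian, each step near $x^*$ multiplies the expected squared error by about $d/m$. Dereziński, Lacotte, Pilanci and Mahoney [DLPM21] proved that this rate survives when $S_t$ is a sparse LESS embedding, and called the resulting method Newton-LESS.

Their theorem leaves a gap between the two kinds of sketch. A Gaussian sketch needs only $(1+\theta)d$ rows, and its rate equals $d/m$ up to relative error $O(1/d)$. The guarantee for Newton-LESS needs order $d\log d$ rows and $d^2\log d$ non-zeros, and has relative error $O(1/\sqrt d)$. With regularization, it gives only an upper bound on the rate. This raises the following question.

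> How small and how sparse can a sketch be while keeping the Gaussian rate, and what is that rate when the objective is regularized?

**Contributions.** We answer both parts.

1. Newton-LESS attains the rate $d/m$ with $(1+\theta)d$ rows and $O(d\log d)$ non-zeros in total. Up to a constant, this many non-zeros can be needed just to make the sketched Hessian invertible.
2. We compute the first correction to the rate. It gives the sharp relative error $O(1/s+1/d)$ for $s$ non-zeros per row.
3. For regularized objectives, we replace the upper bound $d_1/m$ by a two-sided estimate with the smaller leading term $d_2/m$.

### 1.1 Main results

A row of a LESS embedding is built by sampling $s$ indices from a distribution $p$ and attaching independent multipliers to them (Definition 2). The multipliers are copies of a variable $\chi$ with mean zero, variance one and finite eighth moment. We put $\gamma=\mathbb E\chi^4$ and write $l_i$ for the leverage scores at the current iterate.

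Throughout, $\theta\in(0,1]$, $\delta\in(0,1/2]$, and constants depend only on $\theta$ and $\mathbb E\chi^8$. Following [DLPM21], $\mathbb E_\delta$ is the expectation conditioned on some event of probability at least $1-\delta$. We assume $x_0\ne x^*$.

**Theorem 1.** *Let $g=0$ and $H=\nabla^2f(x^*)\succ0$. Run Newton-LESS with step size $1-d/m$, where at each step $p_i\ge l_i/(2d)$ and $|\gamma l_i/(dp_i)-1|\le\nu$ for all $i$ with $l_i>0$. Suppose that*
$$m\ge(1+\theta)d\qquad\text{and}\qquad m\cdot\min\{s,d\}\ge Cd\log(dT/\delta).$$
*Then $x^*$ has a neighborhood $\mathcal U$, not depending on $T$, such that for $x_0\in\mathcal U$,*
$$\left(\mathbb E_\delta\frac{\|x_T-x^*\|_H^2}{\|x_0-x^*\|_H^2}\right)^{1/T}=(1\pm\epsilon)\frac dm,\qquad \epsilon=\frac\nu s+C\Big(\frac1d+\frac d{ms}\Big).$$

**Remark 2.** One can always take $\nu=2\gamma$, so $\epsilon=O(1/s+1/d)$. For random signs and exact leverage scores, $\nu=0$. The table compares Theorem 1 with [DLPM21, Theorem 1], omitting constant factors and the dependence on $T$ and $\delta$.

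| | Rows $m$ | Non-zeros per row $s$ | Relative error $\epsilon$ |
|---|---|---|---|
| [DLPM21] | $d\log d$ | $d$ | $1/\sqrt d$ |
| Theorem 1, same sparsity | $(1+\theta)d$ | $d$ | $1/d$ |
| Theorem 1, same error | $(1+\theta)d$ | $\sqrt d$ | $1/\sqrt d$ |
| Theorem 1, fewest non-zeros | $(1+\theta)d$ | $\log d$ | $1/\log d$ |

Section 4 gives $\mathcal U$ explicitly for self-concordant objectives and for Lipschitz Hessians. Its radius is smaller than the one used in [DLPM21], by a factor polynomial in $m$ and $1/\delta$.

For quadratic objectives, the starting point is unrestricted.

**Corollary 3.** *Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ has rank $d$. Take $p_i\ge l_i/(2d)$, $m\ge(1+\theta)d$, $C\log(dT/\delta)\le s\le d$, and step size $1-d/m$. Then, from every starting point,*
$$\left(\mathbb E_\delta\frac{f(x_T)-f(x^*)}{f(x_0)-f(x^*)}\right)^{1/T}=\Big(1\pm O\big(\tfrac1s\big)\Big)\frac dm.$$

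For regularized objectives, let $H_0=\nabla^2f_0(x^*)$ and $H=\nabla^2f(x^*)$, and define
$$d_1=\operatorname{tr}(H_0H^{-1}),\qquad d_2=\operatorname{tr}\big((H_0H^{-1})^2\big).$$
These satisfy $d_2\le d_1\le d$. We write $d_1(x)$ and $d_2(x)$ for the same quantities at a point $x$.

**Theorem 4.** *Let $H_0\succ0$. Run Newton-LESS with $p_i\ge l_i/(2d_1(x_t))$ and step size $\mu_t=1-d_2(x_t)/m$. Put $\kappa=1+3d_1/s$, and suppose that*
$$m\ge(1+\theta)d_1\qquad\text{and}\qquad m\ge C\kappa\log(\kappa T/\delta).$$
*Then $x^*$ has a neighborhood $\mathcal U$, not depending on $T$, such that for $x_0\in\mathcal U$,*
$$\left(\mathbb E_\delta\frac{\|x_T-x^*\|_{H_0}^2}{\|x_0-x^*\|_{H_0}^2}\right)^{1/T}=\frac{d_2\pm O(\kappa)}m,$$
*and*
$$\mathbb E_\delta\frac{\|x_T-x^*\|_H^2}{\|x_0-x^*\|_H^2}\le\frac{d_1+O(\kappa)}m\left(\frac{d_2+O(\kappa)}m\right)^{T-1}.\tag{2}$$
*If $f_0$ and $g$ are quadratic, then $\mathcal U=\mathbb R^d$.*

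**Remark 5.** At the sparsity $s\approx d_1$ used in [DLPM21, Theorem 4], we have $\kappa=O(1)$. That theorem bounds the left side of (2) by roughly $(d_1/m)^T$, whereas (2) contains the factor $d_1/m$ only once. For example, $H_0=d^{-1/3}H$ gives $d_1=d^{2/3}$ and $d_2=d^{1/3}$, so the guaranteed rate improves by a factor of $d^{1/3}$ per step.

That paper gives no lower bound in the regularized case, noting that the rate may depend on the starting point. Measuring the error in the $H_0$-norm removes this dependence to leading order.

### 1.2 Related work

The closest work is [DLPM21]. We use its algorithm and sketch distribution. Our moment calculation starts from its leave-one-out decomposition, which builds on [DLDM21, BS10]. Its second-moment formula already involves $d_2$, though not as the leading term of the rate. Exact rates for unregularized least squares with Gaussian sketches are due to Lacotte and Pilanci [LP19].

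LESS embeddings were introduced in [DLDM21] to control inversion bias. Later work compared them with sub-Gaussian designs [Der23] and bounded their bias as a function of $s$ [GTD24]. For row sampling ($s=1$), Niu, Liao, Ling and Mahoney [NLLM25] correct the bias by reweighting rows. They obtain an upper bound on the local rate with leading term $\max_il_i/(mp_i)\ge d_1/m$, using at least order $d_1\log d_1$ rows. The guarantees for iterative ridge regression in [LP20, MLD26] are also governed by $d_1$.

Sparse subspace embeddings are now well understood. LESS embeddings with $(1+\theta)d$ rows and $O(\log^4d)$ non-zeros per row appear in [CDDR24], with related sparsity improvements in [CDD25]. Heidary [Hei26] proves the Nelson–Nguyen conjecture for SparseStack. Such distortion bounds do not identify the leading constant in the rate. We need only a lower bound on the smallest eigenvalue, and we derive it from Tropp's comparison theorem [Tro26].

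The leading term of our second-moment formula is a known deterministic equivalent for dense random matrices in the proportional limit; see, for example, [Bac24, LPJ+24]. In that limit, $d_2$ is also the threshold for debiasing by negative shifts [LPJ+24, SSZ26]. We prove a non-asymptotic version of the formula for sparse sketches, with an explicit correction and an error that is relative in every direction. The relative error is what allows the formula to be iterated.

## 2 Preliminaries

**Notation.** We write $\|v\|_M^2=v^\top Mv$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ of a matrix are spectral and Frobenius. The expression $a=b\pm c$ means $|a-b|\le c$. For symmetric matrices, $X=Y\pm Z$ means $-Z\preceq X-Y\preceq Z$. The symbols $C$, $c$, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $\theta$ and $\mathbb E\chi^8$ and may change from line to line.

**Definition 1 (Leverage scores).** Given $A\in\mathbb R^{n\times d}$ and $\Lambda\succeq0$ with $A^\top A+\Lambda\succ0$, let $u_i^\top$ be the rows of $U=A(A^\top A+\Lambda)^{-1/2}$. Set
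$$l_i=\|u_i\|^2,\qquad\Sigma=U^\top U\preceq I,\qquad D=I-\Sigma,\qquad d_1=\operatorname{tr}\Sigma,\qquad d_2=\operatorname{tr}\Sigma^2.$$
In iteration (1), we take $A=A(x_t)$ and $\Lambda=\nabla^2g(x_t)$.

**Definition 2 (LESS embeddings [DLDM21, DLPM21]).** Draw $t_1,\dots,t_s$ independently from $p$, and let $b_i$ count the occurrences of $i$. Independently, draw i.i.d. copies $\chi_1,\dots,\chi_n$ of $\chi$. The matrix $S$ has $m$ independent rows, each distributed as the vector with entries
$$\frac{\chi_i}{\sqrt{m-d_1}}\sqrt{\frac{b_i}{sp_i}}.$$
A number $\kappa\ge1$ is *admissible* if $l_i\le\kappa sp_i$ for all $i$.

Indices with $p_i=0$ then have $u_i=0$ and are ignored. If $p_i\ge l_i/(2d_1)$, then $\kappa=1+2d_1/s$ is admissible. For uniform $p$, we may take $\kappa=1+n\max_il_i/s$.

With $N=m-d_1$, the normalized sketched Hessian is $D+\widehat\Sigma$, where
$$\widehat\Sigma=U^\top S^\top SU=\frac1N\sum_{j=1}^mz_jz_j^\top,$$
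and the $z_j$ are independent copies of
$$z=\sum_i\chi_i\sqrt{\frac{b_i}{sp_i}}\,u_i,\qquad\mathbb E\,zz^\top=\Sigma.\tag{3}$$

**Computational cost.** Given $p$, forming $SA$ takes $O(msd)$ operations. For the sparsest choice in Remark 2 this is $O(d^2\log d)$, compared with $O(d^3\log d)$ for the parameters of [DLPM21]. The cost of approximating the leverage scores is unchanged.

## 3 Second-Order Equivalence between LESS and Gaussian Embeddings

The deviation of a sparse sketch from Gaussian behavior is described by the fourth moments of one row. For symmetric $M$, define
$$\xi_M=z^\top Mz-\operatorname{tr}(\Sigma M),\qquad\mathcal K(M)=\mathbb E[\xi_M\,zz^\top].$$
The map $\mathcal K$ is linear. For a Gaussian row, it would equal $2\Sigma M\Sigma$.

**Condition 1.** *The number $\kappa$ is admissible, $0<\eta\le m^{-4}$, and for a sufficiently large constant $C$,*
$$d_1\le(1-\theta)m,\qquad m\ge C\kappa\log(m/\eta).$$

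We write
$$\rho=\frac{d_1+\kappa}m,$$
so that $1/m\le\kappa/m\le\rho\le2$ under Condition 1. The main technical result is proved in Appendix A.

**Theorem 6.** *Under Condition 1, there is a constant $K_0\ge1$ for which the event $\mathcal E=\{D+\widehat\Sigma\succeq I/K_0\}$ has probability at least $1-\eta$. Let $Q=(D+\widehat\Sigma)^{-1}$ on $\mathcal E$ and $Q=I$ otherwise. Put $Y=Q-I$ and $\mu=1-d_2/m$. Then, for every vector $v$ and every symmetric $B$ with $\|B\|\le1$,*
$$\|\mathbb E[Y]v\|\lesssim\frac\kappa m\|v\|_\Sigma,\tag{4}$$
$$\mathbb E[YBY]=\frac{\operatorname{tr}(\Sigma B)}{m-d_2}\,\Sigma+\frac{\mathcal K(B)-\Sigma B\Sigma}m\pm C\frac{\kappa\rho}m\,\Sigma,\tag{5}$$
$$\operatorname{Var}\big[\|(I-\mu Q)v\|^2\big]\lesssim\frac{\kappa\rho}m\,\|v\|^2\|v\|_\Sigma^2.\tag{6}$$

Formula (5) explains the rate $d_2/m$. The leading term of the map $B\mapsto\mathbb E[YBY]$ has rank one. Evaluating it at $B=I$, as in [DLPM21], produces the factor $d_1/(m-d_2)$. Repeated steps are governed instead by its non-zero eigenvalue, $d_2/(m-d_2)$, whose eigenvector is $\Sigma$. In the original coordinates, the $\Sigma$-norm is the $H_0$-norm.

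The proof uses two properties of the sketch, both established in Appendix C. The first concerns a single row.

**Lemma 7.** *Let $u_i$ be any vectors with $\Sigma=\sum_iu_iu_i^\top\preceq I$ and $\|u_i\|^2\le\kappa sp_i$, where $\kappa\ge1$. Let $d_1=\operatorname{tr}\Sigma$, and define $z$ by (3).*

*(a) With $c_i=\frac\gamma{sp_i}+(\gamma-3)(1-\frac1s)$, we have $|c_i|\|u_i\|^2\lesssim\kappa$ and*
$$\mathcal K(M)=2\Big(1-\frac1s\Big)\Sigma M\Sigma-\frac{\operatorname{tr}(\Sigma M)}s\Sigma+\sum_ic_i(u_i^\top Mu_i)u_iu_i^\top.$$

*(b) If $\|M\|\le1$, then*
$$-C\kappa\Sigma\preceq\mathcal K(M)\preceq C\kappa\Sigma,\qquad\mathbb E\xi_M^2\lesssim\kappa d_1,\qquad\mathbb E[\xi_M^2zz^\top]\preceq C\kappa(d_1+\kappa)\Sigma.$$
*In particular, $\mathbb E[\|z\|^2zz^\top]\preceq C(d_1+\kappa)\Sigma$, and $\mathbb E[(a^\top z)^2zz^\top]\preceq C\kappa\|a\|^2\Sigma$ for every vector $a$.*

*(c) If $M$ is a random symmetric matrix, then $\mathbb E\|\mathcal K(M)v\|^2\lesssim\kappa^2\|\mathbb EM^2\|\,\|v\|_\Sigma^2$.*

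The second property takes the place of a subspace embedding. It does not involve the ambient dimension.

**Lemma 8.** *Under Condition 1, with probability at least $1-\eta$,*
$$D+\frac1m\sum_{j=1}^{m-2}z_jz_j^\top\succeq\frac1{K_0}I$$
*for a constant $K_0\ge1$.*

## 4 Convergence Analysis

We now state a single result that contains Theorems 1 and 4. Assume $H_0\succ0$, and put
$$\sigma=\lambda_{\min}(H^{-1/2}H_0H^{-1/2}),\qquad\omega=\sqrt\sigma/m^2.$$
Choose $r_0\in(0,\infty]$ so that, on the ball $\mathcal B=\{x:\|x-x^*\|_H\le r_0\}$,
$$\nabla^2f_0(x)=H_0\pm\omega H_0,\qquad\nabla^2f(x)=H\pm\omega H.\tag{7}$$
Such a radius exists by continuity. In the standard cases it is explicit:

- If $f_0$ and $f$ are self-concordant, take $r_0=\omega/3$. This follows from $(1-t)^2H\preceq\nabla^2f(x)\preceq(1-t)^{-2}H$ for $t=\|x-x^*\|_H<1$ [Nes18], and the same inequality for $f_0$.
- If their Hessians are $L$-Lipschitz, take $r_0=\omega\lambda_{\min}(H_0)^{3/2}/L$.
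- If they are quadratic, take $r_0=\infty$.

The correction to the rate is given by the matrix
$$J=\mathcal K(\Sigma)-\Sigma^3.$$

**Theorem 9 (Expanded Theorems 1 and 4).** *Run (1) with LESS embeddings and $\mu_t=1-d_2(x_t)/m$. Suppose that, for every sketch distribution used at a point of $\mathcal B$, the number $\kappa$ is admissible and $j_-\Sigma\preceq J\preceq j_+\Sigma$. With $d_1$ and $d_2$ evaluated at $x^*$, assume*
$$m\ge(1+\theta)d_1,\qquad m\ge C\kappa\log(\kappa T/\delta),\qquad\|x_0-x^*\|_H\le c\,r_0\sqrt{\delta/m}.$$
*Then (2) holds, and*
$$\frac{d_2+j_-}m-O\Big(\frac{\kappa(d_1+\kappa)}{m^2}\Big)\le\left(\mathbb E_\delta\frac{\|x_T-x^*\|_{H_0}^2}{\|x_0-x^*\|_{H_0}^2}\right)^{1/T}\le\frac{d_2+j_+}m+O\Big(\frac{\kappa(d_1+\kappa)}{m^2}\Big).$$

The proof is in Appendix B. The results of Section 1.1 follow from it.

*Proof of Theorem 4.* By (7), $d_1(x)\le\frac32d_1$ on $\mathcal B$, so $\kappa=1+3d_1/s$ is admissible. By Lemma 7(b), we may take $j_\pm=\pm C\kappa$. ∎

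*Proof of Theorem 1 and Corollary 3.* Here $\Sigma=I$ and $d_1=d_2=d$. The number $\kappa=1+2d/s\le3d/\min\{s,d\}$ is admissible, and the assumptions on $m$ imply those of Theorem 9. Since $\sum_iu_iu_i^\top=I$, Lemma 7(a) gives
$$J=\Big(1-\frac2s\Big)I+\sum_i\left[\frac ds\Big(\frac{\gamma l_i}{dp_i}-1\Big)+(\gamma-3)\Big(1-\frac1s\Big)l_i\right]u_iu_i^\top.\tag{8}$$
Hence $\|J\|\le\nu d/s+C$. The remainder in Theorem 9, divided by $d/m$, is $O(\kappa/m)=O(1/m+d/(ms))$. For the corollary, take $r_0=\infty$ and use $f(x)-f(x^*)=\frac12\|x-x^*\|_H^2$. ∎

One difficulty is specific to small sketches. When $m$ is close to $d_1$, the norm of $I-\mu Q$ can exceed one. A step may then increase the error, and the iterates may leave $\mathcal B$. The last part of the next lemma shows that expanding steps contribute negligibly to the expectation.

**Lemma 10.** *In the setting of Theorem 6, put $\beta=d_2/m$ and $v_+=(I-\mu Q)v$. Then*
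$$\mathbb E\|v_+\|_\Sigma^2=\frac{d_2\|v\|_\Sigma^2+v^\top Jv}m\pm C\frac{\kappa\rho}m\|v\|_\Sigma^2,\tag{9}$$
$$\mathbb E\|v_+\|^2\le\Big(\beta^2+C\beta\frac\kappa m\Big)\|v\|^2+\frac{(1-\beta)d_1+C\kappa}m\|v\|_\Sigma^2.\tag{10}$$
*Moreover, the event $\mathcal G=\mathcal E\cap\{\|v_+\|^2\le(1-\theta/4)\|v\|^2\}$ satisfies*
$$\mathbb E\big[\|v_+\|_\Sigma^2\,1_{\mathcal G^c}\big]\lesssim\frac{\kappa\rho}m\|v\|_\Sigma^2.\tag{11}$$

## 5 Optimality

Without regularization, at least $d$ rows are needed for (1) to be defined. The next result shows that the sparsity requirement for $s\le d$ and the error bound $O(1/s+1/d)$ are also sharp.

**Proposition 11.** *Let $g=0$, $d\ge2$ and $p_i=l_i/d$.*

*(a) Let $f(x)=\frac12\|x\|^2$ and $A=I_d$. If all $T$ sketched Hessians are invertible with probability at least $1-\delta$, then*
$$ms\ge d\log_4\frac{dT}{2\delta}.$$

*(b) If $\chi$ is Gaussian, then for every objective and choice of parameters in Theorem 1, the rate equals*
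$$\frac1m\Big(d+1+\frac{2(d-1)}s\Big)\pm C\frac d{m^2}\Big(1+\frac ds\Big).$$
*For $m\ge2Cd$, this is at least $\frac dm\big(1+\frac1{2s}+\frac1{2d}\big)$.*

*Proof.* (a) Invertibility requires each of the $d$ indices to occur among the $ms$ samples of each iteration. Occupancy counts are negatively associated [DR98], and the iterations are independent. Hence
$$1-\delta\le\big(1-(1-1/d)^{ms}\big)^{dT}\le\exp\big(-dT\,4^{-ms/d}\big).$$
The claim follows from $-\log(1-\delta)\le2\delta$.

(b) With $\gamma=3$, formula (8) gives $J=(1+2(d-1)/s)I$. Apply Theorem 9 with $\kappa=1+d/s$, and use $2(d-1)\ge d$. ∎

The lower bound in (b) does not depend on our choice of conditioning event. For least squares with $T=1$, the error ratio is bounded by a constant on $\mathcal E$. Conditioning on any other event of probability $1-\delta$ can therefore lower its expectation by at most $O(\delta)$, which is absorbed in the remainder when $\delta\le m^{-2}$.

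## 6 Conclusions

Newton-LESS keeps the Gaussian rate with nearly $d$ rows, and with a number of non-zeros within a constant factor of what invertibility requires in the worst case. With regularization, its rate is determined by the second effective dimension.

Our regularized result uses the exact values of $d_1(x_t)$ and $d_2(x_t)$ in the scaling and step size, and it requires $m>d_1$. It remains open whether negative shifts [LPJ+24] extend the rate $d_2/m$ to sparse sketches with $d_2<m\le d_1$.

## Appendix A. Expansion of the Inverse Moments (Proof of Theorem 6)

If $\|v\|_\Sigma=0$, then $z_j^\top v=0$ for all $j$ and $Yv=0$, so there is nothing to prove in that direction. We therefore normalize $\|v\|_\Sigma=1$. This gives $\|\Sigma v\|\le1$, although $\|v\|$ may be large. Recall that $\theta m\le N\le m$.

We use the Efron–Stein inequality in the following form [BLM13, Theorem 3.1]. If $F$ is a symmetric function of $z_1,\dots,z_m$ and $F'$ is any function of $z_2,\dots,z_m$, then
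$$\operatorname{Var}F\le m\,\mathbb E(F-F')^2.\tag{12}$$

### A.1 Removing one row

For a set $\mathcal I$ of at most two indices, let
$$\mathcal E_{\mathcal I}=\Big\{D+\frac1N\sum_{j\notin\mathcal I}z_jz_j^\top\succeq I/K_0\Big\}.$$
These events shrink as $\mathcal I$ grows, and $\mathcal E_\emptyset=\mathcal E$. By Lemma 8, each has probability at least $1-\eta$.

Write $z=z_1$, and let $\mathbb E_z$ integrate over $z$ alone. Define $R=(D+\frac1N\sum_{j\ge2}z_jz_j^\top)^{-1}$ on $\mathcal E_{\{1\}}$, and $R=I$ otherwise. Then $R$ is independent of $z$. Set
$$r=(R-I)v,\qquad\tau=\operatorname{tr}(\Sigma R)-d_1,\qquad\zeta=z^\top Rz-d_1=\xi_R+\tau,\qquad h=\frac1{m+\zeta}.$$
Note that $0<h\le1/N$. By the Sherman–Morrison formula, $\widehat Q=(R^{-1}+zz^\top/N)^{-1}$ satisfies
$$\widehat Q=R-hRzz^\top R,\qquad\widehat Qz/N=hRz.\tag{13}$$
We have $\widehat Q=Q$ on $\mathcal E_{\{1\}}$, and each of $Q$, $\widehat Q$, $R$ has norm at most $K_0$.

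To control the exceptional event, put $Z=1+\frac1N\sum_j\|z_j\|\,|z_j^\top v|$. The identity
$$Y=1_{\mathcal E}\,Q(\Sigma-\widehat\Sigma)\tag{14}$$
gives $\|Yv\|\le K_0Z$. We also have $\|(\widehat Q-I)v\|\le K_0Z$ and $\|(\Sigma-\frac mNzz^\top)v\|\le mZ$. The event $\mathcal E_{\{1\}}^c$ is contained in $\mathcal E_{\{1,j\}}^c$, which is independent of $z_j$. Cauchy–Schwarz and Lemma 7(b) therefore give
$$\mathbb E\big[Z^21_{\mathcal E_{\{1\}}^c}\big]\le2\eta+\frac{2m^2\eta}{N^2}\,\mathbb E\big[\|z\|^2(z^\top v)^2\big]\lesssim m\eta\le m^{-3}.\tag{15}$$

Finally, the analogue of (14) for $R$ gives
$$\mathbb E\|r\|^2\le K_0^2\,\mathbb E\Big\|\Big(\Sigma-\frac1N\sum_{j\ge2}z_jz_j^\top\Big)v\Big\|^2\lesssim\frac{(d_1-1)^2+m(d_1+\kappa)}{N^2}\lesssim\rho.\tag{16}$$

### A.2 Concentration of traces

Let $W=RBR$ and $\psi=\operatorname{tr}(\Sigma W)$. We claim that
$$\operatorname{Var}\tau+\operatorname{Var}\psi\lesssim\kappa\rho,\qquad\big|\mathbb E\psi-\mathbb E\operatorname{tr}(\Sigma QBQ)\big|\lesssim\rho.\tag{17}$$

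Let $\Phi(X)$ be either $\operatorname{tr}(\Sigma X)$ or $\operatorname{tr}(\Sigma XBX)$. For a symmetric function $M$ of $R$ with $\|M\|\lesssim1$, put
$$t_M=\frac{z^\top RMRz}{N+z^\top Rz},\qquad\bar t_M=\frac{\operatorname{tr}(\Sigma RMR)}{N+\operatorname{tr}(\Sigma R)}.$$
By (13), $\Phi(\widehat Q)-\Phi(R)$ equals $-t_\Sigma$ in the first case and $-t_{BR\Sigma+\Sigma RB}+t_Bt_\Sigma$ in the second. Both $t_M$ and $\bar t_M$ are bounded by constants, and
$$|t_M-\bar t_M|\lesssim(|\xi_{RMR}|+|\xi_R|)/m.$$
By Lemma 7(b), $\Phi(\widehat Q)$ is thus within mean square $O(\kappa d_1/m^2)$ of a function of $R$. Also, $\mathbb E(\Phi(Q)-\Phi(\widehat Q))^2\lesssim d_1^2\eta$. Inequality (12) now gives $\operatorname{Var}\Phi(Q)\lesssim\kappa\rho$.

Since $|t_M|\lesssim\min\{1,\|z\|^2/m\}$ and $\mathbb E\|z\|^4\lesssim(d_1+\kappa)^2$, we also have $\mathbb E(\Phi(Q)-\Phi(R))^2\lesssim\rho^2$. This proves (17).

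### A.3 Proof of the first moment bound

For a unit vector $a$ and a deterministic vector $w$, (13) and (16) give
$$|a^\top\mathbb E[\widehat Q-R]w|\le\frac1N\mathbb E\big[\|Ra\|_\Sigma\|Rw\|_\Sigma\big]\lesssim\frac{\|w\|_\Sigma}m.\tag{18}$$
Together with (15), this shows $\mathbb EYv=\mathbb Er+O(1/m)$. Errors in vector identities are measured in the Euclidean norm.

By (14) and exchangeability, $\mathbb EYv=\mathbb E[1_{\mathcal E}Q(\Sigma-\frac mNzz^\top)v]$. By (15), replacing $1_{\mathcal E}Q$ with $\widehat Q$ costs $O(m^{-2})$. Writing $\bar R=\mathbb ER$ and using (13) and (18), we obtain
$$\mathbb Er=\bar R\Sigma v-\mathbb E[mh\,Rzz^\top v]+O(1/m).$$

Let $\bar\tau=\mathbb E\tau$, $\bar m=m+\bar\tau\in[N,K_0m]$, and $\zeta_0=\zeta-\bar\tau$. Then
$$h=\frac1{\bar m}-\frac{\zeta_0}{\bar m^2}+\frac{h\zeta_0^2}{\bar m^2}.$$
Lemma 7(b) and (17) give
$$\mathbb E[\zeta_0Rzz^\top v]=\mathbb E\big[R\mathcal K(R)v+(\tau-\bar\tau)R\Sigma v\big]=O(\kappa),$$
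and $\mathbb E[\zeta_0^2|a^\top Rz||z^\top v|]\lesssim\kappa m\rho$ for every unit vector $a$. With $\alpha=1-m/\bar m$, we conclude that
$$\bar R(I-\alpha\Sigma)=I+E,\qquad\text{where }\|Ew\|\lesssim\frac\kappa m\|w\|_\Sigma\text{ for all }w.\tag{19}$$

It remains to bound $\alpha$. Since $1-\alpha\ge1/K_0$, we have $I-\alpha\Sigma\succeq I/K_0$. Multiply (19) on the right by $(I-\alpha\Sigma)^{-1}\Sigma$ and take traces. Let $\lambda_k\in[0,1]$ be the eigenvalues of $\Sigma$. Using $\alpha=(1-\alpha)\bar\tau/m$, we find
$$\bar\tau=\frac{\bar\tau}m\sum_k\lambda_k\frac{(1-\alpha)\lambda_k}{1-\alpha\lambda_k}+O(\kappa\rho).$$
Each fraction in the sum lies in $[0,1]$, and $d_1/m\le1-\theta$. Therefore $|\bar\tau|\lesssim\kappa\rho$ and $|\alpha|\lesssim\kappa/m$. Substituting into (19) and using (17) yields
$$\|\mathbb Er\|\lesssim\kappa/m,\qquad\mathbb E\tau^2\lesssim\kappa^2\rho.\tag{20}$$
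In particular, (4) holds.

### A.4 Proof of the second moment formula

We first set up two tools.

**Replacing $R$ by $I$.** For a random vector $a$ and a deterministic vector $a_0$ with $\|a_0\|\lesssim1$, write $a\sim a_0$ if
$$\|\mathbb Ea-a_0\|\lesssim\rho\qquad\text{and}\qquad\mathbb E\|a-a_0\|^2\lesssim\rho.$$
By (16) and (20), $r\sim0$. Likewise $(R-I)w\sim0$, uniformly over unit vectors $w$. The relation is preserved by bounded deterministic matrices. It also obeys the following rules, none of which needs independence.

1. *If $a\sim a_0$ and $b\sim b_0$, then $\mathbb E\,a^\top b=a_0^\top b_0+O(\rho)$.* Expand around $a_0,b_0$ and use Cauchy–Schwarz.

2. *If $a\sim a_0$, then $Ra\sim a_0$.* The mean square bound follows from $Ra-a_0=R(a-a_0)+(R-I)a_0$. For the mean, apply rule 1 to $(Rw)^\top a$ for each unit vector $w$.

3. *For $(M,M_0)=(R,I)$ or $(W,B)$, we have $\|\mathbb EM-M_0\|\lesssim\rho$ and $\kappa^{-1}\mathcal K(M)v\sim\kappa^{-1}\mathcal K(M_0)v$.* Rule 2 gives $Mw\sim M_0w$ for all unit $w$. Hence $\|\mathbb EM-M_0\|$ and $\|\mathbb E(M-M_0)^2\|$ are both $O(\rho)$. Now apply Lemma 7(b) and (c).

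**Bounding remainders.** Let $a,b$ be functions of $R$ with $\|a\|_\Sigma\lesssim1+\|r\|$ and $\|b\|_\Sigma\lesssim1$. Then
$$\mathbb E\big|\mathbb E_z[\zeta(a^\top z)(b^\top z)]\big|\lesssim\kappa,\qquad\mathbb E\big[(\zeta^2+\xi_W^2)|a^\top z||b^\top z|\big]\lesssim\kappa m\rho.\tag{21}$$
Indeed, by Lemma 7(b), the two conditional expectations are bounded by constant multiples of $(\kappa+|\tau|)(1+\|r\|)$ and $(\kappa m\rho+\tau^2)(1+\|r\|)$. We have $|\tau|\lesssim m\rho$ deterministically. We also have $\mathbb E[(\kappa+|\tau|)(1+\|r\|)]\lesssim\kappa$ by (16) and (20). This proves (21).

**The decomposition.** The vector $Yv$ vanishes off $\mathcal E$. Thus (14), exchangeability and (15) give
$$v^\top\mathbb E[YBY]v=\mathbb E\Big[v^\top(\widehat Q-I)B\widehat Q\Big(\Sigma-\frac mNzz^\top\Big)v\Big]+O(m^{-2}).$$
By (13),
$$(\widehat Q-I)v=r-h(z^\top Rv)Rz,$$
$$\widehat Q\Big(\Sigma-\frac mNzz^\top\Big)v=R\Sigma v-h(z^\top R\Sigma v)Rz-mh(z^\top v)Rz.$$
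Put $a=RBr$, so that $a\sim0$. The expression inside the expectation is the sum of
$$\begin{aligned}
X_1&=a^\top\Sigma v-mh\,(a^\top z)(z^\top v),\\
X_2&=-h\,(a^\top z)(z^\top R\Sigma v),\\
X_3&=-h\,(z^\top Rv)(z^\top W\Sigma v),\\
X_4&=h^2(z^\top Wz)(z^\top Rv)(z^\top R\Sigma v),\\
X_5&=mh^2(z^\top Wz)(z^\top Rv)(z^\top v).
\end{aligned}$$
We evaluate each term up to $O(\kappa\rho/m)$. This error absorbs both $\kappa/m^2$ and $\rho/m$.

*The term $X_1$.* The identity $mh=1-\zeta/m+h\zeta^2/m$ and (21) give
$$\mathbb EX_1=\frac1m\mathbb E\big[a^\top\mathcal K(R)v+\tau\,a^\top\Sigma v\big]+O(\kappa\rho/m).$$
The first summand has expectation $O(\kappa\rho)$ by rules 1 and 3. So does the second, by Cauchy–Schwarz and (20). Hence $\mathbb EX_1=O(\kappa\rho/m)$.

*The terms $X_2$ and $X_3$.* By the same identity and (21), replacing $h$ with $1/m$ costs $O(\kappa/m^2)$. Rule 2 gives $R\Sigma v\sim\Sigma v$ and $W\Sigma v\sim B\Sigma v$. Moreover, $\Sigma Rv=\Sigma v+\Sigma r\sim\Sigma v$. By rule 1,
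$$\mathbb EX_2=O(\kappa\rho/m),\qquad\mathbb EX_3=-\frac{v^\top\Sigma B\Sigma v}m+O(\kappa\rho/m).$$

*The term $X_4$.* Lemma 7(b) and (16) give
$$\mathbb E|X_4|\lesssim m^{-2}(d_1+\kappa)\,\mathbb E\|Rv\|_\Sigma\lesssim\rho/m.$$

*The term $X_5$.* Since $1+\zeta/m\ge\theta$, Taylor's theorem gives both
$$(mh)^2=1+O(|\zeta|/m)\qquad\text{and}\qquad(mh)^2=1-2\zeta/m+O(\zeta^2/m^2).$$
Using $z^\top Wz=\psi+\xi_W$ and $|\psi|\lesssim m\rho$, we get
$$(mh)^2\,z^\top Wz=\psi+\xi_W-\frac{2\psi\zeta}m+O\Big(\frac{\zeta^2+\xi_W^2}m\Big).$$
By (21), the last two terms contribute $O(\kappa\rho)$ to $m\,\mathbb EX_5$. Since $Rv=v+r$,
$$m\,\mathbb EX_5=\mathbb E\psi+\mathbb E[\psi\,r^\top\Sigma v]+v^\top\mathcal K(\mathbb EW)v+\mathbb E[r^\top\mathcal K(W)v]+O(\kappa\rho).$$
By (16), (17) and (20),
$$|\mathbb E[\psi\,r^\top\Sigma v]|\le|\mathbb E\psi|\,\|\mathbb Er\|+\sqrt{\operatorname{Var}\psi\cdot\mathbb E\|r\|^2}\lesssim\kappa\rho.$$
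Rule 3 and Lemma 7(b) give $v^\top\mathcal K(\mathbb EW)v=v^\top\mathcal K(B)v+O(\kappa\rho)$. Rules 1 and 3 give $\mathbb E[r^\top\mathcal K(W)v]=O(\kappa\rho)$.

Adding the five terms, we obtain
$$\mathbb E[YBY]=\frac{(\mathbb E\psi)\Sigma+\mathcal K(B)-\Sigma B\Sigma}m\pm C\frac{\kappa\rho}m\Sigma.\tag{22}$$

**Solving for $\mathbb E\psi$.** Expand $Q=I+Y$ in (17), and apply (4) and (22):
$$\begin{aligned}
\mathbb E\psi&=\operatorname{tr}(\Sigma B)+2\operatorname{tr}(\Sigma B\,\mathbb EY)+\operatorname{tr}(\Sigma\,\mathbb E[YBY])+O(\rho)\\
&=\operatorname{tr}(\Sigma B)+\frac{d_2}m\mathbb E\psi+O(\kappa\rho).
\end{aligned}$$
Since $d_2\le(1-\theta)m$, we have $\mathbb E\psi=\frac m{m-d_2}\operatorname{tr}(\Sigma B)+O(\kappa\rho)$. Substituting into (22) proves (5).

### A.5 Proof of the variance bound

Let $F(X)=\|(I-\mu X)v\|^2$, $b=Rv$, and $e=(I-\mu R)v=(1-\mu)v-\mu r$. Then
$$\|e\|\le\rho\|v\|+\|r\|,\qquad\|b\|_\Sigma\le\|b\|\lesssim\|v\|,\qquad\|b\|_\Sigma\le1+\|r\|.$$
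By (13),
$$F(\widehat Q)-F(R)=2\mu h\,(e^\top Rz)(b^\top z)+\mu^2h^2\|Rz\|^2(b^\top z)^2.$$
By Lemma 7(b) and (16), the mean square of the first term is at most
$$\frac{C\kappa}{m^2}\mathbb E\big[\|e\|^2\|b\|_\Sigma^2\big]\lesssim\frac{\kappa\|v\|^2}{m^2}\mathbb E\big[\rho^2(1+\|r\|)^2+\|r\|^2\big]\lesssim\frac{\kappa\rho}{m^2}\|v\|^2.$$

Since $h\|Rz\|^2\le K_0$, the square of the second term is at most
$$Cm^{-3}\|v\|^2\,\|z\|^2(w^\top z)^2(b^\top z)^2,\qquad w=b/\|b\|.$$
Now use
$$\|z\|^2(w^\top z)^2\le d_1(w^\top z)^2+\xi_I^2+2\xi_{ww^\top}^2+2.$$
By Lemma 7(b), the second term has mean square at most
$$Cm^{-3}\|v\|^2\kappa(d_1+\kappa)\,\mathbb E\|b\|_\Sigma^2\lesssim\frac{\kappa\rho}{m^2}\|v\|^2.$$

Finally, $|F(Q)-F(\widehat Q)|\lesssim\|v\|Z\,1_{\mathcal E_{\{1\}}^c}$, which has mean square $O(m^{-3}\|v\|^2)$ by (15). Applying (12) with $F'=F(R)$ proves (6). ∎

## Appendix B. Local Convergence Rate

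### B.1 Proof of Lemma 10

Write $v_+=\beta v-\mu Yv$. Then
$$\mathbb E\|v_+\|_\Sigma^2=\beta^2\|v\|_\Sigma^2-2\beta\mu\,v^\top\Sigma\,\mathbb E[Y]v+\mu^2v^\top\mathbb E[Y\Sigma Y]v.$$
By (4) and $\beta\le\rho$, the middle term is $O(\kappa\rho/m)\|v\|_\Sigma^2$. Apply (5) with $B=\Sigma$, and note that
$$\beta^2+\frac{\mu^2d_2}{m-d_2}=\beta,\qquad\mu^2=1-O(\rho),\qquad|v^\top Jv|\lesssim\kappa\|v\|_\Sigma^2.$$
This gives (9). The same expansion with $B=I$ gives (10).

Since $\beta\le d_1/m$ and $\kappa/m$ is small, (10) implies
$$\mathbb E\|v_+\|^2\le\frac{d_1+C\kappa}m\|v\|^2\le(1-\theta/2)\|v\|^2.$$
For $v\ne0$, Chebyshev's inequality and (6) then give
$$\Pr\big\{\|v_+\|^2>(1-\theta/4)\|v\|^2\big\}\lesssim\frac{\kappa\rho}m\cdot\frac{\|v\|_\Sigma^2}{\|v\|^2}.$$
We always have $\|v_+\|_\Sigma^2\lesssim\|v\|^2$. On $\mathcal E^c$ we have $v_+=\beta v$, which contributes at most $\eta\|v\|_\Sigma^2$. These bounds prove (11). ∎

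### B.2 Proof of Theorem 9

Set $\eta=\delta/(Tm^4)$. By (7) and the Courant–Fischer theorem, $d_k(x)=(1\pm C\omega)d_k$ on $\mathcal B$ for $k=1,2$. After replacing $\theta$ with $\theta/4$, we may therefore assume $d_1(x)\le(1-\theta)m$ on $\mathcal B$. Also,
$$\log(m/\eta)\le5\log(m/\kappa)+5\log(\kappa T/\delta).$$
So Condition 1 holds throughout $\mathcal B$ once the constant in Theorem 9 is large enough. By Lemma 7(b), we may assume $|j_\pm|\lesssim\kappa$. Below, $\rho$ is evaluated at $x^*$.

**One step.** Condition on the past and on the current sampling distribution, and denote this conditional expectation by $\mathbb E_t$. Suppose $x_t\in\mathcal B$. Put
$$\Delta_t=x_t-x^*,\qquad H_{(t)}=\nabla^2f(x_t),\qquad v=H_{(t)}^{1/2}\Delta_t.$$
Let $\mathcal E_t$ and $\mathcal G_t\subseteq\mathcal E_t$ be the events of Theorem 6 and Lemma 10 for this step. By (7), for every vector $y$,
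$$\|H_{(t)}^{1/2}y\|^2=(1\pm\omega)\|y\|_H^2,\qquad\|H_{(t)}^{1/2}y\|_\Sigma^2=(1\pm\omega)\|y\|_{H_0}^2.$$

Since $\nabla f(x_t)=\int_0^1\nabla^2f(x^*+u\Delta_t)\Delta_t\,du$, we have $H_{(t)}^{-1/2}\nabla f(x_t)=v+w$, where
$$\|w\|\lesssim\omega\|v\|\lesssim m^{-2}\|v\|_\Sigma.$$
The last inequality uses $\Sigma\succeq\frac{1-\omega}{1+\omega}\sigma I$. On $\mathcal E_t$, the update is
$$H_{(t)}^{1/2}\Delta_{t+1}=v_+-\mu Qw.$$
Since $\|Q\|\le K_0$, the term $\mu Qw$ and the changes of norm alter the coefficients in Lemma 10 by $O(m^{-2})$. They also leave $\|\Delta_{t+1}\|_H\le\|\Delta_t\|_H$ on $\mathcal G_t$.

Put $\beta_\pm=(d_2+j_\pm)/m\pm C\kappa\rho/m$, with matching signs. Then (9) and (11) give
$$\mathbb E_t\big[\|\Delta_{t+1}\|_{H_0}^21_{\mathcal E_t}\big]\le\beta_+\|\Delta_t\|_{H_0}^2,\qquad\mathbb E_t\big[\|\Delta_{t+1}\|_{H_0}^21_{\mathcal G_t}\big]\ge\beta_-\|\Delta_t\|_{H_0}^2.\tag{23}$$

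Next, put $\bar\beta=(d_2+C_1\kappa)/m$ and $\bar\alpha=(d_1+C_2\kappa)/m$. Choose $C_1$ large, then $C_2$ large, and then the constant in the lower bound on $m$ large. We obtain $\beta_+\le\bar\beta\le\bar\alpha\le1-\theta/2$, and (10) gives
$$\mathbb E_t\big[\|\Delta_{t+1}\|_H^21_{\mathcal E_t}\big]\le\bar\beta^2\|\Delta_t\|_H^2+(1-\bar\beta)\bar\alpha\,\|\Delta_t\|_{H_0}^2.\tag{24}$$

**Chaining the steps.** Let $\mathcal A_t$ be the event that, for every $k<t$, $x_k\in\mathcal B$ and $\mathcal E_k$ holds. Define
$$\mathsf a_t=\mathbb E\big[\|\Delta_t\|_{H_0}^21_{\mathcal A_t}\big],\qquad\mathsf b_t=\mathbb E\big[\|\Delta_t\|_H^21_{\mathcal A_t}\big].$$
By (23), $\mathsf a_t\le\beta_+^t\mathsf a_0\le\bar\beta^t\mathsf b_0$. By (24), $\mathsf b_{t+1}\le\bar\beta^2\mathsf b_t+(1-\bar\beta)\bar\alpha\,\mathsf a_t$. Starting from $\mathsf b_0\le(\bar\alpha/\bar\beta)\mathsf b_0$, induction gives
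$$\mathsf b_t\le\bar\alpha\bar\beta^{t-1}\mathsf b_0.\tag{25}$$
In particular, $\mathsf b_t\le(1-\theta/2)^t\mathsf b_0$. Markov's inequality and the assumption on $x_0$ now yield
$$\Pr(\mathcal A_T^c)\le\sum_{t<T}\Big(\frac{\mathsf b_t}{r_0^2}+\eta\Big)\le\frac{2\mathsf b_0}{\theta r_0^2}+\frac\delta{m^4}\le\frac\delta m.$$
We take $\mathcal A_T$ as the conditioning event in $\mathbb E_\delta$. Since $1\le1/\Pr(\mathcal A_T)\le1+2/m$ and $\beta_+\lesssim\rho$, the bound $\mathsf a_T\le\beta_+^T\mathsf a_0$ proves the upper bound on the rate. Likewise, (25) proves (2).

**The lower bound.** If $\beta_-\le0$, there is nothing to prove. Otherwise, note that the $H$-norm of the error does not increase as long as the events $\mathcal G_t$ hold, so the iterates stay in $\mathcal B$. Hence $\bigcap_{t<T}\mathcal G_t\subseteq\mathcal A_T$. Iterating the second inequality in (23) gives $\mathsf a_T\ge\beta_-^T\mathsf a_0$. ∎

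## Appendix C. Properties of LESS Embeddings (Proofs of Lemmas 7 and 8)

### C.1 Moments of one row

Let $w_j=u_{t_j}/\sqrt{sp_{t_j}}$ for $j\le s$, and put $\bar\Sigma=\sum_jw_jw_j^\top$. The $w_j$ are i.i.d., with
$$\|w_j\|^2\le\kappa,\qquad\mathbb E\bar\Sigma=\Sigma,\qquad\sum_j\mathbb E\|w_j\|^4\le\kappa d_1.$$

*Proof of Lemma 7(a).* Averaging over the multipliers alone gives
$$\mathbb E_\chi[(z^\top Mz)zz^\top]=\operatorname{tr}(M\bar\Sigma)\bar\Sigma+2\bar\Sigma M\bar\Sigma+(\gamma-3)\sum_i\frac{b_i^2}{s^2p_i^2}(u_i^\top Mu_i)u_iu_i^\top.$$
Expand the first two terms as sums over pairs $(j,k)$. The pairs with $j\ne k$ have total expectation
$$\Big(1-\frac1s\Big)\big(\operatorname{tr}(M\Sigma)\Sigma+2\Sigma M\Sigma\big).$$
The pairs with $j=k$ have total expectation $\sum_i\frac3{sp_i}(u_i^\top Mu_i)u_iu_i^\top$. Finally, $\mathbb E\,b_i^2/(sp_i)^2=\frac1{sp_i}+1-\frac1s$. Subtracting $\operatorname{tr}(M\Sigma)\Sigma$ gives the formula. The bound on $c_i$ follows from $\|u_i\|^2\le\min\{1,\kappa sp_i\}$.

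*Proof of Lemma 7(b).* Summing $\|u_i\|^2\le\kappa sp_i$ over $i$ gives $d_1/s\le\kappa$. Each term in (a) therefore lies between $-C\kappa\Sigma$ and $C\kappa\Sigma$. It follows that $\mathcal K(M)$ has nuclear norm $O(\kappa d_1)$, so $\mathbb E\xi_M^2=\operatorname{tr}(M\mathcal K(M))\lesssim\kappa d_1$. The two stated consequences follow by taking $M=I$ and $M=aa^\top/\|a\|^2$.

For the third bound we use [BS10, Lemma B.26] with exponent four. It says that if $y$ has independent entries with mean zero, variance one and bounded eighth moments, then
$$\mathbb E(y^\top Xy-\operatorname{tr}X)^4\lesssim\|X\|_F^4$$
for every deterministic matrix $X$. Conditionally on the indices, this gives
$$\mathbb E_\chi\big(z^\top Mz-\operatorname{tr}(M\bar\Sigma)\big)^4\lesssim\|\bar\Sigma\|_F^4,\qquad\mathbb E_\chi(z^\top v)^4\lesssim(v^\top\bar\Sigma v)^2.$$
Put $\xi'=\operatorname{tr}(M(\bar\Sigma-\Sigma))$. By Cauchy–Schwarz,
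$$\mathbb E[\xi_M^2(z^\top v)^2]\lesssim\sum_j\mathbb E\big[(\|\bar\Sigma\|_F^2+\xi'^2)(w_j^\top v)^2\big].$$
Independence gives $\mathbb E\|\bar\Sigma\|_F^2\le\operatorname{tr}\Sigma^2+\kappa d_1$ and $\mathbb E\xi'^2\le\kappa d_1$. The same bounds hold with the $j$th summand removed, and that summand has size at most $2\kappa$ in both sums. Hence
$$\mathbb E\big[\|\bar\Sigma\|_F^2+\xi'^2\mid w_j\big]\lesssim\kappa d_1+\kappa^2.$$
Since $\sum_j\mathbb E(w_j^\top v)^2=\|v\|_\Sigma^2$, the bound follows.

*Proof of Lemma 7(c).* Let $q=\|\mathbb EM^2\|$. We bound the three terms in (a) separately. First, $\mathbb E\|\Sigma M\Sigma v\|^2\le q\|v\|_\Sigma^2$. Second,
$$\mathbb E(\operatorname{tr}\Sigma M)^2\le d_1\operatorname{tr}(\Sigma\,\mathbb EM^2)\le d_1^2q,$$
and $d_1/s\le\kappa$. Third, $\Sigma\preceq I$ implies $\|\sum_ia_iu_i\|^2\le\sum_ia_i^2$ for all scalars $a_i$. So the last term has mean square at most
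$$\sum_ic_i^2\,\mathbb E(u_i^\top Mu_i)^2\,(u_i^\top v)^2\le q\sum_ic_i^2\|u_i\|^4(u_i^\top v)^2\lesssim\kappa^2q\|v\|_\Sigma^2.\qquad∎$$

### C.2 The smallest eigenvalue with a large oversampling constant

We use the following form of Tropp's comparison theorem.

**Lemma 12 ([Tro26, Theorem 2.3]).** *Let $W_1,\dots,W_k$ be i.i.d. positive semidefinite $\ell\times\ell$ matrices with $\mathbb E\|W_1\|^2<\infty$. Let $\Xi$ be a centered symmetric Gaussian matrix such that*
$$\operatorname{Var}\operatorname{tr}(M\Xi)\ge\mathbb E(\operatorname{tr}MW_1)^2\qquad\text{for all symmetric }M.$$
*Put $\sigma_*^2=\max_{\|a\|=1}\operatorname{Var}(a^\top\Xi a)$. Then, for $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\lambda_{\min}\Big(\frac1k\sum_jW_j\Big)\ge\lambda_{\min}(\mathbb EW_1)-\frac{\mathbb E\|\Xi\|+\sigma_*\sqrt{2\log(2\ell/\eta)}}{\sqrt k}.$$

A direct application would introduce a factor $\log d$. We avoid it by first eliminating the directions in which $\Sigma$ is very small.

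**Lemma 13.** *There is a constant $C_0\ge1$, depending only on $\mathbb E\chi^8$, with the following property. In the setting of Lemma 7, let $\eta\in(0,1/2]$ and $k\ge C_0(d_1+\kappa\log(k/\eta))$. Then independent copies $z_1,\dots,z_k$ of $z$ satisfy, with probability at least $1-\eta$,*
$$I-\Sigma+\frac1k\sum_{j=1}^kz_jz_j^\top\succeq\frac14I.$$

*Proof.* Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\eta/k$. Its rank $\ell$ is at most $k^2/\eta$. For large $C_0$ we have $\eta/k\le1/4$, so the claim is trivial if $\ell=0$.

Let $X$ have rows $z_j^\top/\sqrt k$, and put $G=X(I-P)X^\top$. The off-diagonal part of $G$ has expected squared Frobenius norm at most
$$\operatorname{tr}\big((I-P)\Sigma^2\big)\le\eta d_1/k\le\eta/C_0.$$
By Markov's inequality, its norm is at most $1/16$ with probability at least $1-\eta/2$. On this event,
$$(I+2G)^{-1}\succeq\operatorname{diag}(\pi_j),\qquad\pi_j=\Big(\frac98+\frac{2\|z_j\|^2}k\Big)^{-1}.$$

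Decompose any $v$ as $v'+v''$, where $v'=Pv$. Minimizing over $v''$, as in ridge regression, gives
$$\|Xv'+Xv''\|^2+\tfrac12\|v''\|^2\ge(Xv')^\top(I+2G)^{-1}Xv'.$$
Since $v''^\top(I-\Sigma)v''\ge\frac34\|v''\|^2$, it follows that
$$v^\top(I-\Sigma+X^\top X)v\ge\frac14\|v''\|^2+v'^\top\Big(\frac1k\sum_jW_j\Big)v',\tag{26}$$
where $W_j=P(I-\Sigma+\pi_jz_jz_j^\top)P$.

We view the $W_j$ as i.i.d. positive semidefinite matrices on the range of $P$, without conditioning on the preceding event. We have $\frac78-2\|z_j\|^2/k\le\pi_j\le1$. For large $C_0$, Lemma 7(b) therefore gives $\mathbb EW_1\succeq\frac34P$.

For symmetric $M=PMP$, Lemma 7(a) gives
$$\mathbb E(\operatorname{tr}MW_1)^2\le2\big(\operatorname{tr}M(I-\Sigma)\big)^2+2(\operatorname{tr}M\Sigma)^2+4\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2+2\sum_i|c_i|(u_i^\top Mu_i)^2.$$
The right side equals $\operatorname{Var}\operatorname{tr}(M\Xi)$ for
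$$\Xi=P\Big(\sqrt2\,\mathsf g\,(I-\Sigma)+\sqrt2\,\mathsf g'\,\Sigma+\Sigma^{1/2}(\Gamma+\Gamma^\top)\Sigma^{1/2}+\sum_i\mathsf g_i\sqrt{2|c_i|}\,u_iu_i^\top\Big)P.$$
Here $\mathsf g$, $\mathsf g'$, the $\mathsf g_i$ and the entries of $\Gamma$ are independent standard Gaussians.

Chevet's inequality gives $\mathbb E\|\Sigma^{1/2}\Gamma\Sigma^{1/2}\|\le2\|\Sigma^{1/2}\|\|\Sigma^{1/2}\|_F\le2\sqrt{d_1}$. The matrix Khintchine inequality [Tro26, (2.12)] states that
$$\mathbb E\Big\|\sum_i\mathsf g_iM_i\Big\|\le\Big(2\log(2\ell)\,\Big\|\sum_iM_i^2\Big\|\Big)^{1/2}$$
for symmetric $\ell\times\ell$ matrices $M_i$. Since $\sum_i|c_i|\|u_i\|^2u_iu_i^\top\preceq C\kappa I$, we obtain
$$\mathbb E\|\Xi\|\lesssim\sqrt{d_1}+\sqrt{\kappa\log(2\ell)},\qquad\sigma_*^2\lesssim\kappa.$$
For large $C_0$, Lemma 12 gives $\frac1k\sum_jW_j\succeq\frac14P$ with probability at least $1-\eta/2$. A union bound and (26) complete the proof. ∎

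### C.3 Reducing the oversampling (Proof of Lemma 8)

We expose the rows in two rounds, as in the sprinkling arguments of random graph theory. The first round leaves a residual problem of small effective dimension. Lemma 13 then applies to the few rows that remain.

Put
$$k_1=\lceil(1-\theta/2)m\rceil,\qquad k_2=m-2-k_1\ge\theta m/4,\qquad\lambda=\frac{\theta^2}{56C_0}.$$

**First round.** Define
$$V=\frac1m\sum_{j\le k_1}z_jz_j^\top,\qquad G=(D+\lambda\Sigma+V)^{-1},\qquad\phi=\operatorname{tr}(\Sigma G).$$
Let $G_j$ be defined like $G$ with $z_j$ omitted, and put $q_j=z_j^\top G_jz_j$. Since $D+\lambda\Sigma\succeq\lambda I$, we have $G\preceq G_j\preceq I/\lambda$.

The quantity $\operatorname{tr}(GV)=\operatorname{tr}(I-(D+\lambda\Sigma)G)$ is a concave increasing function of $V$, and $\mathbb EV\preceq\Sigma$. The Sherman–Morrison formula and Jensen's inequality give
$$k_1\,\mathbb E\frac{q_1}{m+q_1}=\mathbb E\operatorname{tr}(GV)\le\operatorname{tr}\big(\Sigma(I+\lambda\Sigma)^{-1}\big)\le d_1.$$
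Hence $\mathbb E[m/(m+q_1)]\ge1-d_1/k_1\ge\theta/2$. Since $m/(m+q_1)\le1$, it follows that $q_1\le4m/\theta$ with probability at least $\theta/4$.

By Lemma 7(b), Chebyshev's inequality and Condition 1,
$$\Pr\{\operatorname{tr}(\Sigma G_1)>q_1+m\}\le\frac{C\kappa d_1}{\lambda^2m^2}\le\frac\theta8.$$
As $\phi\le\operatorname{tr}(\Sigma G_1)$, we conclude that
$$\Pr\{\phi\le5m/\theta\}\ge\theta/8.\tag{27}$$

Next,
$$0\le\operatorname{tr}(\Sigma G_j)-\phi=\frac{z_j^\top G_j\Sigma G_jz_j}{m+z_j^\top G_jz_j}\le\frac1\lambda.$$
Changing one row therefore changes $\phi$ by at most $1/\lambda$. The bounded differences inequality [BLM13, Theorem 6.2] and Condition 1 give
$$\Pr\{|\phi-\mathbb E\phi|>m\}\le2e^{-2\lambda^2m}<\min\{\theta/8,\eta/2\}.$$
Together with (27), this forces $\mathbb E\phi\le6m/\theta$. Thus $\phi\le7m/\theta$ with probability at least $1-\eta/2$.

**Second round.** Condition on a first round with $\phi\le7m/\theta$, and put $\tilde u_i=\sqrt\lambda\,G^{1/2}u_i$. Since $\lambda G\preceq I$, we have $\|\tilde u_i\|^2\le\kappa sp_i$ and
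$$\widetilde\Sigma=\sum_i\tilde u_i\tilde u_i^\top=\lambda G^{1/2}\Sigma G^{1/2}\preceq I.$$
Moreover, $C_0\operatorname{tr}\widetilde\Sigma=C_0\lambda\phi\le\theta m/8\le k_2/2$. Condition 1 also gives $C_0\kappa\log(2k_2/\eta)\le k_2/2$.

We may therefore apply Lemma 13 to the vectors $\tilde u_i$ and the next $k_2$ rows, with failure probability $\eta/2$. Multiplying its conclusion by $G^{-1/2}$ on both sides yields
$$D+V+\frac\lambda{k_2}\sum_{j=k_1+1}^{m-2}z_jz_j^\top\succeq\frac14G^{-1}\succeq\frac\lambda4I.$$
Since $\lambda/k_2\le1/m$, Lemma 8 follows with $K_0=4/\lambda$. ∎
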